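\documentclass{article}

\usepackage{amsmath,amssymb,amsthm,enumerate,cite}
\usepackage[margin=1in]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\hP}{\hat{P}_n}

\begin{document}

\begin{center}
{\Large \bf The Method of Types for Continuous Observations}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Universal testing and estimation are studied for i.i.d.\ continuous observations whose density is unknown and need not be smooth. On a finite alphabet, one test attains a prescribed error exponent at every distribution if and only if the KL balls of the prescribed radii around distributions from different hypotheses are disjoint. We determine how much of this criterion survives for arbitrary composite hypotheses about densities. If the density ratio to a reference distribution lies between two unknown positive constants, the criterion remains necessary and sufficient. If the ratio is only in $L^a$ and its reciprocal is in $L^b$, the fraction $(1-1/a)/(1+1/b)$ of the prescribed exponents is attained, and this fraction is the best possible. For arbitrary densities the criterion is sufficient up to an arbitrarily small loss, which cannot be removed. These results rest on a Sanov bound for histograms that holds for every set of distributions, with no closure or enlargement. As consequences, we characterize the achievable exponents in outlying sequence detection with two unknown continuous distributions, and the functionals that can be estimated exponentially fast. We also show that the KL divergence estimator based on data-dependent partitions has the optimal exponent, which is positive exactly when a R\'enyi divergence of some order above one is finite.
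\end{abstract}

\section{Introduction}\label{sec:intro}

We consider a detector that sees $n$ independent and identically distributed (i.i.d.) continuous observations and must decide which of $M$ composite hypotheses contains their distribution. A single test has to serve all distributions in the model, and its error exponent is a function of the true one. Our goal is to find out which such functions can be achieved.

Outlying sequence detection \cite{Li2014}, goodness of fit \cite{Hoeffding} and classification from training sequences \cite{Gutman} are problems of this form. For \emph{discrete} observations they are all handled by the method of types \cite{Csiszar}. The empirical distribution falls in a set $\Gamma$ with probability at most $\exp(-n\inf_{Q\in\Gamma}D(Q\|P)+o(n))$, where $D$ is the Kullback--Leibler (KL) divergence and $\Gamma$ is arbitrary. Consequently, the only constraints on the exponents of a universal test are those imposed by pairs of known distributions. See \cite{FederMerhav,Levitan,Tuncel} for forms of this principle.

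For \emph{continuous} observations the empirical distribution has infinite divergence from the true one, and several substitutes have been used. Tusn\'ady \cite{Tusnady} and Barron \cite{Barron} tested a simple null hypothesis on increasingly fine partitions. Zeitouni and Gutman \cite{ZG} enlarged the decision regions in the L\'evy metric, which cannot separate hypotheses that are weakly dense in one another. Tests based on the maximum mean discrepancy (MMD) attain the Stein exponent in one- and two-sample testing \cite{ZhuChen}, and they are exponentially consistent in outlying sequence detection \cite{Zou,ZhuZhou,ZhuZhou26}, where the known bounds are in terms of the MMD and do not reproduce the discrete exponents. A separate line of work bounds the error uniformly over a hypothesis at each sample size. There the reduction to pairs needs structure such as convexity and compactness \cite{Vera}, and it fails in general \cite{Mosonyi,Degenne}.

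Our starting point is the paper of Bu, Zou, Liang and Veeravalli \cite{Bu}. They gave an exponential bound for the KL divergence estimator of Wang, Kulkarni and Verd\'u \cite{WKV}, and hence for an outlier test, assuming only that a density ratio lies between two positive constants. Their bound involves no smoothness. Their estimator is the divergence of a histogram, and we show that under their condition \emph{the histogram itself obeys the bound of the method of types for every set $\Gamma$}. The pairwise criterion for finite alphabets therefore holds for every composite testing problem about such densities.

We then find the exact cost of weakening the condition. If the density ratio is in $L^a$ and its reciprocal is in $L^b$, the largest fraction of the pairwise exponents that can always be attained is
\begin{equation}\label{eq:kappa}
\kappa(a,b)\triangleq\frac{1-1/a}{1+1/b}.
\end{equation}
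With no condition on the densities, nearly the full exponents are still attainable, provided that one gives up the distributions whose prescribed exponent is very small. These statements, Theorems \ref{thm:test} and \ref{thm:sharp}, are our main result.

The closest earlier results on histograms that we know are consistency in KL divergence \cite{BGV} and large deviations of particular statistics on partitions \cite{BDGV}. For kernel density estimators, a large deviation principle in the weak topology and a local one in the $L^1$ norm appear in \cite{LWX}. These results do not bound the probability of an arbitrary set.

Section \ref{sec:model} sets up the model. Section \ref{sec:test} introduces the continuous type and treats testing, including outlying sequence detection. Section \ref{sec:est} treats estimation, and Section \ref{sec:disc} discusses the scope of the results. The proofs are collected in the appendix.

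\section{Problem Model}\label{sec:model}

Logarithms are natural, $h$ is the binary entropy function, and $\|P-Q\|=\sup_A|P(A)-Q(A)|$. A distribution is called continuous if it has no atoms.

The observations $Y_1,\dots,Y_n$ are i.i.d.\ with distribution $P$ on a standard Borel space $\cX$. The exponent of a sequence of events is
\[
\alpha_P\{A_n\}\triangleq\liminf_{n\to\infty}-\frac1n\log P^n(A_n),
\]
with outer probability for nonmeasurable events. A \emph{testing problem} consists of a set $\cP$ of distributions and a labeling $\theta:\cP\to\{1,\dots,M\}$. We assume no convexity, compactness or measurability of the hypotheses $\theta^{-1}(i)$. A test $\delta$ is a sequence of measurable maps $\delta_n:\cX^n\to\{1,\dots,M\}$. As in \cite{Li2014,Bu}, its error exponent is evaluated at each fixed distribution:
\[
\alpha(\delta,P)\triangleq\alpha_P\{\delta_n\ne\theta(P)\}.
\]
The test is \emph{consistent} if its error probability tends to zero for every $P\in\cP$, and \emph{universally exponentially consistent} if $\alpha(\delta,P)>0$ for every $P\in\cP$. A function $E:\cP\to[0,\infty]$ is \emph{achievable} if one test has $\alpha(\delta,P)\ge E(P)$ for all $P\in\cP$.

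We fix a reference distribution $\lambda$ and write $p=dP/d\lambda$ for $P\ll\lambda$. On $\mathbb{R}^d$, a Gaussian $\lambda$ covers all Lebesgue densities. For $a\in[1,\infty]$ and $b\in(0,\infty]$, let
\[
\cR_{a,b}\triangleq\{P\ll\lambda:\ p\in L^a(\lambda),\ 1/p\in L^b(\lambda)\},
\qquad
\cR\triangleq\bigcup_{a>1,\,b>0}\cR_{a,b}.
\]
The class $\cR_{\infty,\infty}$ is defined by the condition of \cite{Bu},
\begin{equation}\label{eq:bdd}
0<K_1\le\frac{dP}{d\lambda}\le K_2<\infty,
\end{equation}
where the constants are unknown and may depend on $P$. Note that $\kappa(\infty,\infty)=1$. If $\lambda$ is a nondegenerate Gaussian, then $\cR$ contains every nondegenerate Gaussian and every finite mixture of them.

In \emph{outlying sequence detection} there are $M$ independent real sequences of length $n$. One is drawn from $\mu$ and the others from $\pi\ne\mu$. We regard the $k$-th entries of all the sequences as one observation in $\mathbb{R}^M$. Hypothesis $i$ then consists of the product distributions with $\mu$ in position $i$ and $\pi$ elsewhere, and $\alpha(\delta,\pi,\mu)$ denotes the least of the $M$ corresponding exponents.

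\section{Type Based Test}\label{sec:test}

We begin with the constraint that comes from pairs of known distributions. We then define the continuous type and use it to meet this constraint.

\subsection{Benchmark with two known distributions}

Call $E:\cP\to[0,\infty]$ \emph{compatible} if, whenever $\theta(P)\ne\theta(P')$, no distribution $Q$ satisfies both
\begin{equation}\label{eq:compat}
D(Q\|P)<E(P)\qquad\text{and}\qquad D(Q\|P')<E(P').
\end{equation}
This says that each pair of exponents respects Hoeffding's trade-off for testing $P$ against $P'$. The following fact is classical \cite{Hoeffding,Tuncel}.

\begin{theorem}\label{thm:nec}
Every achievable function is compatible.
\end{theorem}
\begin{proof}
See Appendix \ref{app:nec}.
\end{proof}

\subsection{The continuous type}

We use finite partitions $\Pi_n$ of $\cX$, with $T_n$ cells, of either of two kinds.
\begin{itemize}
\item[(F)] \emph{Fixed partitions.} The $\Pi_n$ are deterministic and nested, they generate the Borel $\sigma$-field, and $T_n=o(n)$. Such partitions always exist.
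\item[(D)] \emph{Data-dependent partitions} \cite{WKV,Bu}. Here $\cX=\mathbb{R}$ and $\lambda$ is continuous. The line is cut into right-closed intervals at the order statistics $Y_{(\ell_n)},Y_{(2\ell_n)},\dots,Y_{((T_n-1)\ell_n)}$, where $T_n=\lfloor n/\ell_n\rfloor$ and $\ell_n,T_n\to\infty$.
\end{itemize}
Let $w_I$ be the fraction of the observations in cell $I$. The \emph{continuous type} is the histogram
\begin{equation}\label{eq:type}
\hP\triangleq\sum_{I\in\Pi_n:\,w_I>0}w_I\,\lambda(\cdot\,|I).
\end{equation}
If an occupied cell is $\lambda$-null, we set $\hP=\lambda$. This has probability zero when $P\ll\lambda$.

\begin{theorem}\label{thm:type}
Let the partitions be of kind (F) or (D), and let $0<r\le\infty$.
\begin{enumerate}[(i)]
\item If $P\in\cR_{a,b}$ with $a>1$, then $\alpha_P\{D(\hP\|P)\ge r\}\ge\kappa(a,b)\,r$. Hence, for every set $\Gamma$ of distributions,
\begin{equation}\label{eq:sanov}
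\alpha_P\{\hP\in\Gamma\}\ge\kappa(a,b)\inf_{Q\in\Gamma}D(Q\|P).
\end{equation}
\item For every $P\ll\lambda$ and every $\eta>0$,
\[
\alpha_P\big\{\text{there is no $Q$ with $\|Q-\hP\|\le\eta$ and $D(Q\|P)<r$}\big\}\ge r.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app:type}.
\end{proof}

Sanov's theorem for the empirical measure takes the infimum over a weak closure of $\Gamma$, which may be the whole space. In \eqref{eq:sanov} the infimum is over $\Gamma$ itself.

\subsection{Test and performance}

Given a compatible $E$, form $\hP$ from fixed partitions and define
\begin{equation}\label{eq:test}
\delta^E_n=\theta(P')\quad\text{if some $P'\in\cP$ satisfies } D(\hP\|P')<E(P').
\end{equation}
If there is no such $P'$, the test outputs $1$. Compatibility makes the rule unambiguous. It is measurable because it depends only on the cell counts.

\begin{theorem}\label{thm:test}
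Consider any testing problem in which every $P\in\cP$ has a density with respect to $\lambda$, and let $E$ be compatible.
\begin{enumerate}[(i)]
\item Simultaneously for all $a>1$, $b>0$ and $P\in\cP\cap\cR_{a,b}$,
\[
\alpha(\delta^E,P)\ge\kappa(a,b)\,E(P).
\]
In particular, if every $P\in\cP$ satisfies \eqref{eq:bdd}, then a function is achievable if and only if it is compatible.
\item With no condition on the densities, the positive part of $(1-\epsilon)E-h(\epsilon)$ is achievable for every $\epsilon\in(0,1/2)$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app:test}.
\end{proof}

The losses in this theorem cannot be avoided by a different choice of test.

\begin{theorem}\label{thm:sharp}
\begin{enumerate}[(i)]
\item Let $\lambda$ be uniform on $[0,1]$, and let $a\in[1,\infty]$, $b\in(0,\infty]$ and $0<R<1+1/b$. There are a binary problem with $\cP\subset\cR_{a,b}$ and a compatible $E>0$, equal to $R$ on the first hypothesis, such that every consistent test $\delta$ has
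\[
\alpha(\delta,P)\le1-1/a
\]
for some $P$ in the first hypothesis.
\item Without a dominating distribution, there is a binary problem about continuous distributions in which $E\equiv\infty$ is compatible and no test is consistent.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app:sharp}.
\end{proof}

Letting $R\uparrow1+1/b$ shows that $\kappa(a,b)$ is the best constant in Theorem \ref{thm:test}(i). The case $a=1$ shows that the additive term in Theorem \ref{thm:test}(ii) cannot be dropped.

The constant has a simple origin. On a set of $\lambda$-measure $e^{-j}$, a density in $\cR_{a,b}$ can oscillate between roughly $e^{j/a}$ and $e^{-j/b}$, on a scale too fine for the sample to resolve. Placing a fraction $1/j$ of the observations on the peaks costs $1-1/a$ in the exponent. Spreading them evenly over the set costs $1+1/b$. The detector cannot tell these two events apart.

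\begin{remark}
Hoeffding's theorem extends to every composite null hypothesis $\cP_0$ of densities. Prescribe the exponent $R$ on $\cP_0$. The largest compatible choice at $P\notin\cP_0$ is
\[
E(P)=\inf\Big\{D(Q\|P):\ \inf_{P_0\in\cP_0}D(Q\|P_0)<R\Big\}.
\]
Under \eqref{eq:bdd}, test \eqref{eq:test} is therefore optimal against all alternatives at once. The null hypothesis may be, for example, conditional independence given a continuous variable.
\end{remark}

\subsection{Outlying sequence detection}

Suppose that $M\ge3$ and that neither $\mu$ nor $\pi$ is known. Continuous distributions have no common dominating measure, but a symmetry of the problem makes one unnecessary. Call $E(\mu,\pi)$ \emph{invariant} if it is unchanged when $\mu$ and $\pi$ are replaced by their images under a Borel map that is one-to-one outside a $(\mu+\pi)$-null set. Expressions built from divergences have this property.

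Let $\cC$ be the set of all pairs of distinct continuous distributions on $\mathbb{R}$. Let $\cC_b$ be the subset on which $K_1\pi\le\mu\le K_2\pi$ for some positive constants. For this problem, compatibility means that there are no pairs $(\mu,\pi)$, $(\mu',\pi')$ and distributions $Q_1,\dots,Q_M$ with
\begin{equation}\label{eq:outlier}
\begin{split}
D(Q_1\|\mu)+\sum_{j\ne1}D(Q_j\|\pi)&<E(\mu,\pi),\\
D(Q_2\|\mu')+\sum_{j\ne2}D(Q_j\|\pi')&<E(\mu',\pi').
\end{split}
\end{equation}

\begin{theorem}\label{thm:outlier}
Let $E$ be invariant. A test with $\alpha(\delta,\pi,\mu)\ge E(\mu,\pi)$ on $\cC_b$ exists if and only if $E$ is compatible on $\cC_b$. If $E$ is compatible on $\cC$, then for every $\epsilon\in(0,1/2)$ some test has $\alpha(\delta,\pi,\mu)\ge(1-\epsilon)E(\mu,\pi)-h(\epsilon)$ on all of $\cC$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:outlier}.
\end{proof}

As an example, let $G_i=\sum_{j\ne i}D\big(Q_j\big\|\frac{1}{M-1}\sum_{k\ne i}Q_k\big)$. On a finite alphabet the generalized likelihood test has the exponent \cite[Theorem 2]{Li2014}
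\[
E(\mu,\pi)=\inf\Big\{D(Q_1\|\mu)+\sum_{j\ne1}D(Q_j\|\pi):\ G_1\ge G_2\Big\}.
\]
This function is invariant. It is compatible because the first line of \eqref{eq:outlier} forces $G_1<G_2$ and the second forces $G_2<G_1$. The same formula is thus achieved for all continuous pairs with a bounded density ratio, and up to an arbitrarily small loss for all continuous pairs.

\section{Type Based Estimator}\label{sec:est}

\subsection{Exponentially consistent estimation}

Let $F$ map $\cP$ to a metric space with distance $d$. An estimator $\hat F_n$ is \emph{exponentially consistent} if $\alpha_P\{d(\hat F_n,F(P))>\epsilon\}>0$ for all $P\in\cP$ and $\epsilon>0$. Every consistent estimator obeys Bahadur's bound \cite{Bahadur,KK},
\begin{equation}\label{eq:bahadur}
\alpha_P\{d(\hat F_n,F(P))>\epsilon\}\le\inf\{D(Q\|P):\ Q\in\cP,\ d(F(Q),F(P))>\epsilon\},
\end{equation}
which follows from Lemma \ref{lem:change} in the appendix. If $\cP$ is the set of all densities, then by \eqref{eq:sanov} the exponent of the plug-in estimator $F(\hP)$ is at least the right side of \eqref{eq:bahadur}. This holds for every functional $F$, every $\epsilon$ and every $P$ satisfying \eqref{eq:bdd}. On the larger class $\cR$ we obtain the following criterion.

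\begin{theorem}\label{thm:cons}
Let $\cP\subset\cR$. An exponentially consistent estimator of $F$ exists if and only if, for $P_k,P\in\cP$,
\begin{equation}\label{eq:cont}
D(P_k\|P)\to0\quad\Longrightarrow\quad F(P_k)\to F(P).
\end{equation}
In particular, a universally exponentially consistent test exists if and only if $\inf\{D(P'\|P):\theta(P')\ne\theta(P)\}>0$ for every $P\in\cP$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:cons}.
\end{proof}

By Theorem \ref{thm:sharp}(i) with $a=1$, the criterion fails for densities that are only assumed to be bounded below.

\subsection{KL divergence estimator}

With partitions of kind (D), the estimator of $D(P\|\lambda)$ analyzed in \cite{Bu} is
\[
\hat D_n=\sum_{I\in\Pi_n}w_I\log\frac{w_I}{\lambda(I)}=D(\hP\|\lambda).
\]
The lower bound on its exponent given there is $K_1^2\epsilon^2/(32K_2^2)$, under \eqref{eq:bdd}. Exponential inequalities for related estimators have been obtained under smoothness or after smoothing \cite{Singh,Sreekumar}. For this functional the factor $\kappa$ is not incurred, and no assumption beyond finiteness is needed. Define
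\[
J(\epsilon)\triangleq\inf\big\{D(Q\|P):\ \epsilon<|D(Q\|\lambda)-D(P\|\lambda)|<\infty\big\}.
\]

\begin{theorem}\label{thm:kl}
Let $\lambda$ be continuous on $\mathbb{R}$ and let $D(P\|\lambda)<\infty$.
\begin{enumerate}[(i)]
\item For $0<\epsilon'<\epsilon$, we have $\alpha_P\{|\hat D_n-D(P\|\lambda)|>\epsilon\}\ge J(\epsilon')$.
\item If $p\in L^a(\lambda)$ for some $a>1$, then $J(\epsilon)>0$ for all $\epsilon>0$. Otherwise $J(\epsilon)=0$ for all $\epsilon>0$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app:kl}.
\end{proof}

By \eqref{eq:bahadur}, an estimator that is consistent whenever the divergence is finite has exponent at most $J(\epsilon)$. No such estimator improves on $\hat D_n$ at any continuity point of the monotone function $J$. Moreover, such an estimator can converge exponentially fast at $P$ only if a R\'enyi divergence of order above one from $P$ to $\lambda$ is finite, and in that case $\hat D_n$ does.

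\begin{remark}
The proof of Theorem \ref{thm:kl}(ii) shows that $D(\cdot\|\lambda)$ satisfies \eqref{eq:cont} on $\cR$, for any $\cX$. If $\lambda$ is a product, then mutual information and conditional mutual information are signed sums of such divergences of marginals. By Theorem \ref{thm:cons}, both can be estimated exponentially fast on $\cR$.
\end{remark}

\begin{remark}
The answer changes when both distributions are sampled. Let $\lambda$ be continuous and $\mu,\pi\in\cR_{\infty,\infty}$. Multiply $\pi$ by $e^{-k}$ on a set of $\mu$-measure $1/k$, and normalize to get $\pi_k\in\cR_{\infty,\infty}$. Then $D(\pi_k\|\pi)\to0$, while $D(\mu\|\pi_k)\to D(\mu\|\pi)+1$. Thus $D(\mu\|\pi)$ has no exponentially consistent two-sample estimator when the constants in \eqref{eq:bdd} are unknown.
\end{remark}

\section{Discussion}\label{sec:disc}

Bu et al.\ compared a KL divergence test with an MMD test. Theorems \ref{thm:nec} and \ref{thm:test} settle the comparison between the two approaches at the level of exponents. The exponent function of any test is compatible. Under \eqref{eq:bdd} it is therefore matched or exceeded, at all distributions at once, by a test of the form \eqref{eq:test}, which uses only the cell counts.

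Our exponents are pointwise, and the sample size at which they take effect depends on how well the partition resolves $p$. For fixed partitions this dependence is explicit. Let $\bar p$ be the cellwise $\lambda$-average of $p>0$. Inequalities \eqref{eq:dv} and \eqref{eq:types} below give, for all $n$, $r>0$ and $t>0$,
\[
P^n\Big\{D(\hP\|P)>\Big(1+\frac1t\Big)r+\frac1t\log\int\bar p^{\,1+t}p^{-t}\,d\lambda\Big\}\le\binom{n+T_n-1}{T_n-1}e^{-nr}.
\]
We make no claim about the cost of computing \eqref{eq:test}, which involves a search over $\cP$. Finally, $\kappa(a,b)$ is the exact worst case over all problems. A particular problem may incur a smaller loss or none, as Theorem \ref{thm:kl} illustrates.

\appendix
\bigskip
\noindent{\Large\textbf{Appendix}}
\medskip

We use the data processing inequality, Pinsker's inequality in the form $\|Q-P\|\le\sqrt{D(Q\|P)}$, and the Donsker--Varadhan inequality
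\begin{equation}\label{eq:dv}
\int f\,dQ\le D(Q\|P)+\log\int e^f\,dP.
\end{equation}
We also use that, on $\mathbb{R}$, the function $D(\cdot\|P)$ is weakly lower semicontinuous with weakly compact sublevel sets \cite{DZ}.

\section{Proof of Theorem \ref{thm:nec}}\label{app:nec}

\begin{lemma}\label{lem:change}
If $\limsup_nQ^n(A_n)>0$, then $\alpha_P\{A_n\}\le D(Q\|P)$.
\end{lemma}
\begin{proof}
Assume $D(Q\|P)<c<\infty$, and let $G_n=\{\sum_{k\le n}\log\frac{dQ}{dP}(Y_k)\le nc\}$. The law of large numbers gives $Q^n(G_n)\to1$, and $P^n(A_n)\ge e^{-nc}Q^n(A_n\cap G_n)$.
\end{proof}

Suppose that $\theta(P)\ne\theta(P')$ and $Q$ satisfies \eqref{eq:compat}. For any test, one of the events $\{\delta_n\ne\theta(P)\}$ and $\{\delta_n\ne\theta(P')\}$ has $Q^n$-probability at least $1/2$ for infinitely many $n$. By Lemma \ref{lem:change}, either $\alpha(\delta,P)<E(P)$ or $\alpha(\delta,P')<E(P')$.

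\section{Proof of Theorem \ref{thm:type}}\label{app:type}

\begin{lemma}\label{lem:trim}
If $Q=(1-\eta)Q_1+\eta Q_2$ with $0<\eta<1$, then
\[
(1-\eta)D(Q_1\|P)+\eta D(Q_2\|P)\le D(Q\|P)+h(\eta).
\]
\end{lemma}
\begin{proof}
Assume $D(Q\|P)<\infty$. Since $\eta Q_2\le Q$, we have $D(Q_2\|P)\le\int\log\frac{dQ}{dP}\,dQ_2+\log\frac1\eta$. Combine this with the same bound for $Q_1$.
\end{proof}

\begin{lemma}\label{lem:Z}
Let $P\ll\lambda$ and $Z_n=\sum_{I\in\Pi_n}w_I\log(w_I/P(I))$. For partitions of either kind, $\alpha_P\{Z_n>z\}\ge z$ for all $z>0$.
\end{lemma}
\begin{proof}
For kind (F), counting types \cite{Csiszar} gives
\begin{equation}\label{eq:types}
P^n\{Z_n>z\}\le\binom{n+T_n-1}{T_n-1}e^{-nz},
\end{equation}
and the binomial coefficient is $e^{o(n)}$.

For kind (D), write $T=T_n$ and let $n_1,\dots,n_T$ be the cell counts, which are almost surely deterministic. Since $P$ is continuous, the vector of cell probabilities has the Dirichlet distribution with parameters $(n_1,\dots,n_{T-1},n_T+1)$. Fix $s\in(0,1)$ and put $g(x)=x^{sx}\,\Gamma((1-s)x+1)/\Gamma(x+1)$. The formula for Dirichlet moments gives
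\[
\mathbb{E}\,e^{snZ_n}=(1-s)^{-(T-1)}\,\frac{g(n_1)\cdots g(n_T)}{g(n)}.
\]
By Stirling's formula, $\log g(x)=x\,(s+(1-s)\log(1-s))+O_s(1)$ uniformly in $x\ge1$. The linear terms cancel, so the expectation is $e^{O_s(T)}=e^{o(n)}$. Apply Markov's inequality and let $s\uparrow1$.
\end{proof}

Let $\bar p=P(I)/\lambda(I)$ on each cell $I$, and let $\bar P$ be the distribution with density $\bar p$. Then $Z_n=D(\hP\|\bar P)$. Fix $z,\xi>0$ and set $B=\{\bar p>e^{\xi}p\}$. This is the set on which averaging inflates the density.

\medskip\noindent\emph{Step 1: there are constants $\eta_n\to0$ such that $\hP(B)\le\eta_n$ almost surely on $\{Z_n\le z\}$.}
For any set $G$,
\[
\bar P(B\cap G)\le\frac{1}{1-e^{-\xi}}\int_G|\bar p-p|\,d\lambda,
\qquad
\hP(B\cap G)\log\frac{1}{\bar P(B\cap G)}\le Z_n+\log2,
\]
the second inequality by data processing. It suffices to find $G$ such that both $\int_G|\bar p-p|\,d\lambda$ and $\hP(G^c)$ are bounded by deterministic sequences tending to zero.

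For kind (F), take $G=\cX$ and use the martingale convergence theorem. For kind (D), apply the distribution function of $\lambda$, so that $\lambda$ becomes uniform on $[0,1]$. Let $G$ be the union of the cells of length at most $T_n^{-1/2}$. There are at most $T_n^{1/2}$ other cells, each with $w_I\le2/T_n$, so $\hP(G^c)\le2T_n^{-1/2}$. For any continuous $f$ on $[0,1]$,
\[
\int_G|\bar p-p|\,d\lambda\le2\int|p-f|\,d\lambda+\sup_{|x-y|\le T_n^{-1/2}}|f(x)-f(y)|.
\]
The infimum of the right side over $f$ tends to zero, because continuous functions are dense in $L^1$.

In the next two steps we work on $\{Z_n\le z\}$, with $n$ large enough that $\eta_n<1/2$.

\medskip\noindent\emph{Step 2: proof of (ii).}
Let $Q=\hP(\cdot\,|B^c)$, so that $\|Q-\hP\|\le\eta_n$. By the definition of $B$ and Lemma \ref{lem:trim},
\[
D(Q\|P)\le D(Q\|\bar P)+\xi\le\frac{z+h(\eta_n)}{1-\eta_n}+\xi.
\]
Given $z<r$, choose $\xi$ with $z+\xi<r$. For large $n$ the event in (ii) is then contained in $\{Z_n>z\}$, up to a null set. Apply Lemma \ref{lem:Z} and let $z\uparrow r$.

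\medskip\noindent\emph{Step 3: proof of (i).}
The classes $\cR_{a,b}$ shrink as $a$ and $b$ grow, and $\kappa$ is continuous, so we may assume $a,b<\infty$. Let $t=(1-1/a)/(1/a+1/b)$. Then
\[
\frac{1+t}{a}+\frac tb=1,\qquad 1+\frac1t=\frac1{\kappa(a,b)}.
\]
By H\"older's inequality, and since $\|\bar p\|_a\le\|p\|_a$,
\[
\int(\bar p/p)^t\,d\bar P=\int\bar p^{\,1+t}p^{-t}\,d\lambda\le\|p\|_a^{1+t}\,\|1/p\|_b^{t}\le C
\]
for a constant $C\ge1$ that does not depend on the partition. If $\hP(B)>0$, apply \eqref{eq:dv} to $\hP(\cdot\,|B)$ and $\bar P$ with $f=t\log(\bar p/p)$, and then use Lemma \ref{lem:trim}:
\[
t\int_B\log\frac{\bar p}{p}\,d\hP\le\hP(B)\Big(D\big(\hP(\cdot\,|B)\big\|\bar P\big)+\log C\Big)\le z+h(\eta_n)+\eta_n\log C.
\]
The resulting bound also holds if $\hP(B)=0$. Outside $B$ we have $\log(\bar p/p)\le\xi$. Hence
\[
D(\hP\|P)=Z_n+\int\log\frac{\bar p}{p}\,d\hP\le\frac{z}{\kappa(a,b)}+\xi+o(1),
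\]
with a deterministic $o(1)$. Given $z<\kappa(a,b)r$, choose $\xi$ so that the right side is eventually below $r$. Apply Lemma \ref{lem:Z} and let $z\uparrow\kappa(a,b)r$.

\section{Proof of Theorem \ref{thm:test}}\label{app:test}

Under $P$, test \eqref{eq:test} can err only if $D(\hP\|P)\ge E(P)$. Part (i) follows from Theorems \ref{thm:type}(i) and \ref{thm:nec}.

For (ii), put $E_\epsilon=(1-\epsilon)E-h(\epsilon)$. Say that $P'\in\cP$ \emph{explains} $\hP$ if some $Q'$ satisfies
\[
\|Q'-\hP\|\le\epsilon/2\qquad\text{and}\qquad D(Q'\|P')<E_\epsilon(P').
\]
Suppose that $P'$ and $P''$ both explain $\hP$, through $Q'$ and $Q''$. Then $\eta=\|Q'-Q''\|\le\epsilon$, and the minimum $Q'\wedge Q''$ of the two measures has mass $1-\eta$. Let $Q=(Q'\wedge Q'')/(1-\eta)$. By Lemma \ref{lem:trim},
\[
D(Q\|P')\le\frac{D(Q'\|P')+h(\epsilon)}{1-\epsilon}<E(P'),
\]
and likewise $D(Q\|P'')<E(P'')$. Compatibility gives $\theta(P')=\theta(P'')$.

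The test outputs the common label of the explaining distributions, and outputs $1$ if there are none. With fixed partitions it is a function of the cell counts. It errs under $P$ only if $P$ does not explain $\hP$. When $E_\epsilon(P)>0$, this event has exponent at least $E_\epsilon(P)$ by Theorem \ref{thm:type}(ii).

\section{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}

Both parts hide structure at scales that a given test has not yet resolved. This is the device used to prove arbitrarily slow rates in classification \cite[Chapter 7]{DGL}.

\subsection*{Part (i)}

\noindent\emph{The hypotheses.} For $j\ge3$, choose disjoint intervals $S_j\subset[0,1]$ of length $e^{-j}$, and let $S_0$ be the rest of $[0,1]$. Put
\[
u_j=(e^j/j^2)^{1/a}\ge1,\qquad v_j=(e^j/j^2)^{-1/b}\le1.
\]
Consider sequences $A=(A_j)_{j\ge3}$ of Borel sets $A_j\subset S_j$ with $\lambda(A_j)\le e^{-j}/j$. Let $P_A$ have the density $p_A$ that equals $u_j$ on $A_j$, equals $v_j$ on $S_j\setminus A_j$, and is constant on $S_0$. Since $P_A(S_j)\le j^{-2}$, we have $P_A(S_0)\ge0.6$. For finite $a$ and $b$, the integrals of $p_A^a$ and $p_A^{-b}$ over $S_j$ are at most $j^{-2}$. If $a=\infty$ then $u_j=1$, and if $b=\infty$ then $v_j=1$. In all cases $P_A\in\cR_{a,b}$.

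The first hypothesis consists of all $P_A$, with $E(P_A)=R$. The second consists of all
\[
P_{A,j}=\Big(1-\frac1j\Big)P_A+\frac1j\,\lambda(\cdot\,|S_j),\qquad j\ge j_0,
\]
with $E(P_{A,j})=j^{-4}$, where one representation is fixed for each distribution. These distributions also lie in $\cR_{a,b}$. We choose $j_0\ge3$ next.

\medskip\noindent\emph{Compatibility.} Suppose that $D(Q\|P_{A,j})<j^{-4}$, and let $P_{A'}$ belong to the first hypothesis. Set $W=S_j\setminus A'_j$. Pinsker's inequality gives $Q(W)\ge1/j-2/j^2$, while $P_{A'}(W)\le e^{-j}v_j$. Apply \eqref{eq:dv} with $f=\mathbf{1}_W\log(e^j/(jv_j))$ to get
\[
D(Q\|P_{A'})\ge\Big(\frac1j-\frac2{j^2}\Big)\log\frac{e^j}{jv_j}-\log\Big(1+\frac1j\Big).
\]
The right side tends to $1+1/b$. Choose $j_0$ so that it is at least $R$ for all $j\ge j_0$. Then the two hypotheses are disjoint and $E$ is compatible.

\medskip\noindent\emph{A hard distribution.} Let $\delta$ be consistent. Set $A_j=\emptyset$ for $j<j_0$, and choose $A_{j_0},A_{j_0+1},\dots$ in turn as follows. At stage $j$, let $A^{<j}$ consist of the sets chosen so far, followed by empty sets. By consistency there is $n_j\ge j^4$ such that $\delta_{n_j}=2$ with probability greater than $3/4$ under $P_{A^{<j},j}$.

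Divide $S_j$ into $K$ equal intervals, and let $A^{(K)}$ be the union of the initial fraction $1/j$ of each. Define
\[
Q^{(K)}=\Big(1-\frac1j\Big)P_{A^{<j}}+\frac1j\,\lambda(\cdot\,|A^{(K)}).
\]
As $K\to\infty$, the $Q^{(K)}$-probability of every interval tends to its probability under $P_{A^{<j},j}$. The $n_j$-fold products therefore converge on rectangles. Their densities are bounded uniformly in $K$, so they converge on all Borel sets. Fix $K$ such that $\delta_{n_j}=2$ with probability greater than $3/4$ under $Q^{(K)}$. Set $A_j=A^{(K)}$ and $Q_j=Q^{(K)}$, and let $q_j$ be the density of $Q_j$.

Let $A$ be the complete sequence. We compare $Q_j$ with $P_A$. Outside $S_0$ we have $p_A\ge p_{A^{<j}}$. Passing from $A^{<j}$ to $A$ lowers the mass of $S_0$ by at most $\sum_{i\ge j}i^{-3}\le0.6/j$. Hence $p_A\ge(1-1/j)\,p_{A^{<j}}$ everywhere. It follows that
\[
q_j\le p_A\quad\text{outside }A_j,\qquad q_j\le2e^j=\frac{2e^j}{u_j}\,p_A\quad\text{on }A_j.
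\]
Also $Q_j(A_j)\le1/j+1/j^2$. By Chebyshev's inequality and $n_j\ge j^4$, with probability at least $3/4$ under $Q_j$, at most $n_j(1/j+2/j^2)$ observations fall in $A_j$. Intersecting this event with $\{\delta_{n_j}=2\}$ and changing measure, we obtain
\[
P_A^{n_j}\{\delta_{n_j}=2\}\ge\frac12\Big(\frac{u_j}{2e^j}\Big)^{n_j(1/j+2/j^2)}.
\]
Since $j^{-1}\log(2e^j/u_j)\to1-1/a$, this gives $\alpha(\delta,P_A)\le1-1/a$.

\subsection*{Part (ii)}

Let one observation be a sequence of independent pairs $(U_j,V_j)_{j\ge1}$, where $U_j$ is uniform on $[0,1]$ and $V_j$ is a bit. Each coordinate is either \emph{noisy}, meaning that $V_j$ is a fair coin independent of $U_j$, or \emph{noiseless}, meaning that $V_j=f_j(U_j)$ for a Borel function $f_j$. Under the first hypothesis all coordinates are noiseless, and under the second only finitely many are. Distributions from different hypotheses are mutually singular, so $E\equiv\infty$ is compatible.

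Suppose that $\delta$ is consistent. We use independent random functions $f_j$, where $f_j$ takes independent fair values on $K_j$ equal intervals. Given $K_1,\dots,K_s$ with $s\ge0$, let model $s$ use $f_1,\dots,f_s$ and leave the other coordinates noisy. This is a finite mixture of i.i.d.\ laws from the second hypothesis. We can therefore choose $n_s$, increasing in $s$, so that $\delta_{n_s}=2$ with probability at least $3/4$ in model $s$. Then set $K_{s+1}=2^{s+2}n_s^2$.

Model $\infty$ uses all the $f_j$. Samples of size $n_s$ from models $s$ and $\infty$ can be coupled to agree unless two observations share an interval in some coordinate $j>s$. This has probability at most $\sum_{j>s}n_s^2/(2K_j)\le1/4$. So in model $\infty$, $\delta_{n_s}=2$ with probability at least $1/2$ for every $s$. But model $\infty$ is a mixture of i.i.d.\ laws from the first hypothesis, and this probability tends to zero by dominated convergence. This is a contradiction.

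\section{Proof of Theorem \ref{thm:outlier}}\label{app:outlier}

A distribution $Q$ on $\mathbb{R}^M$ with marginals $Q_j$ satisfies $D(Q\|\prod_jP_j)\ge\sum_jD(Q_j\|P_j)$, with equality if $Q$ is a product. By symmetry among the sequences, excluding \eqref{eq:outlier} is thus the same as excluding \eqref{eq:compat}. Necessity follows from Theorem \ref{thm:nec}.

For sufficiency, identify $\mathbb{R}$ with $[0,1)$ by a Borel bijection. Let $\lambda$ be uniform on $[0,1)^M$, and let $\Pi_n$ consist of the dyadic cubes of side $2^{-k_n}$, where $k_n\uparrow\infty$ and $2^{Mk_n}=o(n)$. For $\cC_b$ we use the test of Theorem \ref{thm:test}(i), and for $\cC$ that of Theorem \ref{thm:test}(ii). In each case the test is designed for the absolutely continuous pairs in the class. We show that it works for all pairs in the class.

Fix a pair $(\mu,\pi)$ and an outlier index, and let $P$ be the corresponding product distribution. Put $\nu=(\mu+\pi)/2$. Let $\hP^\nu$ be the type \eqref{eq:type} formed with the reference $\nu^M$. It is used only in the analysis. Theorem \ref{thm:type}(ii) applies to it because $P\ll\nu^M$. If $(\mu,\pi)\in\cC_b$, then $dP/d\nu^M$ is bounded above and away from zero, so Theorem \ref{thm:type}(i) applies with $\kappa=1$.

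On each dyadic interval $I=[c,c+2^{-k_n})$ with $\nu(I)>0$, define
\[
\tau_n(y)=c+2^{-k_n}\,\nu([c,y]\,|\,I).
\]
Because $\nu$ is continuous, $\tau_n$ is one-to-one outside a $\nu$-null set and carries $\nu(\cdot\,|I)$ to the uniform distribution on $I$. The image $(\mu_n,\pi_n)$ of $(\mu,\pi)$ is therefore an absolutely continuous pair in the same class, and $E(\mu_n,\pi_n)=E(\mu,\pi)$.

Applied to each coordinate, $\tau_n$ almost surely carries $\hP^\nu$ to $\hP$. It carries $P$ to a distribution $P^{(n)}$ in the model for which the test was designed, with the same label and the same value of $E$. Neither divergence nor total variation increases under this map. Hence $D(\hP^\nu\|P)<E(\mu,\pi)$ implies $D(\hP\|P^{(n)})<E(\mu_n,\pi_n)$, and the first test is then correct. Likewise, if $P$ explains $\hP^\nu$ in the sense of Appendix \ref{app:test}, then $P^{(n)}$ explains $\hP$, and the second test is correct. Theorem \ref{thm:type} for $\hP^\nu$ now gives both bounds.

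\section{Proof of Theorem \ref{thm:cons}}\label{app:cons}

Necessity follows from \eqref{eq:bahadur}. For sufficiency we construct an estimator $\tilde P_n$ with values in $\cP$ such that
\begin{equation}\label{eq:proper}
\alpha_P\{D(\tilde P_n\|P)>\rho\}>0\qquad\text{for all }P\in\cP,\ \rho>0.
\end{equation}
Then $F(\tilde P_n)$ is exponentially consistent by \eqref{eq:cont}. The statement about tests is the case $F=\theta$.

For $P\in\cR$, let $N(P)$ be the least positive integer $N$ with $\int(p^{1+1/N}+p^{-1/N})\,d\lambda\le3$. It exists by dominated convergence. Since $\int e^{|\log p|/N(P)}d\lambda\le3$, every moment of $\log p$ under $\lambda$ is bounded in terms of $N(P)$. H\"older's inequality then gives constants $1\le C_1\le C_2\le\cdots$ such that
\[
\int\log^2(p'/p)\,dP'\le C_N^2\qquad\text{whenever }N(P),N(P')\le N.
\]
For such $P,P'$ and any $Q$ with $\eta=\|Q-P'\|<1$, we claim that
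\begin{equation}\label{eq:move}
D(P'\|P)\le D(Q\|P)+2h(\eta)+C_N\sqrt\eta.
\end{equation}
Assume $\eta>0$, and write $P'=(1-\eta)Q_1+\eta Q_2$ with $(1-\eta)Q_1=P'\wedge Q$. Lemma \ref{lem:trim}, applied to $Q$, gives $(1-\eta)D(Q_1\|P)\le D(Q\|P)+h(\eta)$. Since $\eta Q_2\le P'$, the Cauchy--Schwarz inequality gives
\[
\eta D(Q_2\|P)\le\eta\log\frac1\eta+\eta\int\log\frac{p'}{p}\,dQ_2\le h(\eta)+C_N\sqrt\eta.
\]
Convexity of $D(\cdot\|P)$ now yields \eqref{eq:move}.

Using fixed partitions, let $\tilde P_n$ minimize $C_{N(P')}^2\|\hP-P'\|$ over $P'\in\cP$ to within $1/n$. Suppose that $D(\hP\|P)<r$, and put $\beta=C_{N(P)}^2\sqrt r+1/n$. By Pinsker's inequality, $C_{N(\tilde P_n)}^2\|\hP-\tilde P_n\|\le\beta$. Apply \eqref{eq:move} with $Q=\hP$, $P'=\tilde P_n$ and $N=\max\{N(P),N(\tilde P_n)\}$, noting that $C_N\le C_{N(P)}C_{N(\tilde P_n)}$. If $\beta\le1/2$, we get
\[
D(\tilde P_n\|P)\le r+2h(\beta)+C_{N(P)}\sqrt\beta.
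\]
For small $r>0$ and large $n$ this is at most $\rho$. Theorem \ref{thm:type}(i) then gives \eqref{eq:proper}.

\section{Proof of Theorem \ref{thm:kl}}\label{app:kl}

Write $D_0=D(P\|\lambda)$.

\medskip\noindent\emph{Part (i).} We may assume $J(\epsilon')>0$. Fix $0<z<J(\epsilon')$. By Lemma \ref{lem:Z}, it suffices to show that for large $n$, $Z_n\le z$ implies $|\hat D_n-D_0|\le\epsilon$. We discard the null event that observations are tied. Define
\[
Q_n=\sum_{I\in\Pi_n}w_I\,P(\cdot\,|I),
\]
so that $D(Q_n\|P)=Z_n\le z$. As $dQ_n/dP$ is bounded, $D(Q_n\|\lambda)$ is finite. Data processing and the definition of $J$ give
\[
\hat D_n\le D(Q_n\|\lambda)\le D_0+\epsilon'.
\]

For the other direction, suppose that for infinitely many $n$ there is a sample with $Z_n\le z$ and $\hat D_n<D_0-\epsilon$. Along a subsequence, $Q_n$ converges weakly to some $Q$ with $D(Q\|P)\le z$. The distribution functions of $Q_n$ and $\hP$ agree at the cut points, so they differ by at most $2/T_n$ everywhere. Hence $\hP$ also converges weakly to $Q$. Lower semicontinuity gives $D(Q\|\lambda)\le D_0-\epsilon$, which contradicts $z<J(\epsilon')$.

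\medskip\noindent\emph{Part (ii).} Let $p\in L^a(\lambda)$ with $a>1$, and let $D(Q_k\|P)\to0$. Pinsker's inequality and lower semicontinuity give $\liminf_kD(Q_k\|\lambda)\ge D_0$. For $0<u\le a-1$, inequality \eqref{eq:dv} gives
\[
D(Q_k\|\lambda)=D(Q_k\|P)+\int\log p\,dQ_k\le\Big(1+\frac1u\Big)D(Q_k\|P)+\frac1u\log\int p^{1+u}\,d\lambda.
\]
The last term tends to $D_0$ as $u\downarrow0$. Thus $D(Q_k\|\lambda)\to D_0$, and $J(\epsilon)>0$ for every $\epsilon>0$.

If $p$ is in no $L^a(\lambda)$ with $a>1$, then $\log p$ has no positive exponential moment under $P$. There are then $x_k\to\infty$ such that the sets $B_k=\{\log p>x_k\}$ satisfy $-\log P(B_k)=o(x_k)$. For large $k$, define
\[
Q_k=\Big(1-\frac{2\epsilon}{x_k}\Big)P+\frac{2\epsilon}{x_k}\,P(\cdot\,|B_k).
\]
By convexity, $D(Q_k\|P)\le-(2\epsilon/x_k)\log P(B_k)\to0$. On the other hand, $D(Q_k\|\lambda)$ is finite and
\[
D(Q_k\|\lambda)\ge\int\log p\,dQ_k\ge\Big(1-\frac{2\epsilon}{x_k}\Big)D_0+2\epsilon,
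\]
which exceeds $D_0+\epsilon$ for large $k$. Hence $J(\epsilon)=0$.

\end{document}
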